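# Phase transitions in sequential Monte Carlo optimization of discretized action functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard particle method for global optimization runs a bootstrap filter with $N$ particles and applies the Viterbi algorithm to the resulting grid. We study its output when the cost is the $T$-step discretization of the action of a diffusion in $\mathbb R^d$, with additive noise, bounded smooth drift and a continuous, non-negative, possibly non-convex running cost. We let $T\to\infty$, with $N$ polynomial in $T$.

Suppose that $d\ge2$ and $N\ge T^{d/2+\eta}$ for some $\eta>0$. If $N/T^d\to\infty$, the output approaches a global minimizer. If $N/T^d$ has a finite positive limit, it minimizes a different action, with an extra potential proportional to $q^{-2/d}$, where $q$ is the filtering density. If $N/T^d\to0$, it follows the mode of $q$.

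The error is caused by the uneven density of the grid, and making the grid coarser removes it. When the particles are rounded to randomly shifted lattices, the output path approaches a global minimizer throughout the range $N\ge T^{d/2+\eta}$. We also show that, for $d=1$, the critical exponents of the particle grid, of a homogeneous Poisson grid and of shifted lattices are $1$, a number in $[3/5,3/4]$, and $1/2$.

**Keywords.** Global optimization; MAP estimation; sequential Monte Carlo; Viterbi algorithm; homogenization; first-passage percolation.

**AMS (MSC2020).** 65C35, 65K10, 60K35, 49J45.

## 1 Introduction

Trajectory optimization and maximum *a posteriori* (MAP) path estimation lead to non-convex problems with many unknowns. Godsill, Doucet and West [8] proposed to use the particles of a filter as a random grid for dynamic programming. Míguez, Crisan and Djurić [17] turned this into a global optimization method by matching a state-space model to the cost. Their rationale is that the filter puts grid points where the posterior mass is. They proved convergence as $N\to\infty$ for a fixed horizon $T$, with a sufficient sample size that is exponential in $T$.

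Two questions remain. How must $N$ actually grow with $T$, and does concentrating the grid help? We address both for costs in which $T$ is the number of time steps of a variational problem. This is the scaling of the main benchmark in [17] and of MAP estimation for a discretized diffusion.

Under the assumptions of Section 3, and for polynomial $N$, the method has the following limits. Here $\eta>0$ is arbitrary.

| Number of particles | Limit of the output |
|---|---|
| $N\le T^{1-\eta}$, bounded running cost | a sample from the prior, away from time $0$ |
| $T^{d/2+\eta}\le N\ll T^d$, $d\ge2$ | the mode of the filtering density, in measure |
| $N\sim\text{const}\cdot T^d$, $d\ge2$ | a minimizer of a biased action |
| $N\gg T^d$ (for $d=1$, $N\ge T^{1+\eta}$) | a global minimizer |

A grid path must jump to a new particle at every step. These jumps cost about $T^2(Nq)^{-2/d}$ in total, and the search reduces this cost by moving toward high particle density. On a grid of constant density the cost of the jumps may diverge, but it favours no route, and only its fluctuations matter. This leads to a one-line repair of the algorithm. For $d\ge2$, the repair lowers the number of particles needed to locate a minimizer from $T^d$ to $T^{d/2+\eta}$.

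To our knowledge, this joint limit has not been studied before. The limit of the exact minimizers is treated in [7]. The closest results on density bias concern shortest paths through one i.i.d. sample [10, 12], where there is no time variable and no interaction between points. A different homogenization problem for the action of curves appears in [19].

Several of our tools come from the study of random geodesics: shear invariance [1], concentration combined with a doubling argument [11], and lower bounds on fluctuations by perturbation [3, 15]. The exponents $3/4$ and $3/5$ are the analogues of those in [18] and [15]. Remark 4 lists what our results leave open.

Section 2 fixes notation, Section 3 states the problem and Section 4 gives the matched model. Section 5 describes and analyzes the algorithms, and Section 6 is a summary. Two lemmas are proved in the appendices.

## 2 Notation

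All limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one. Throughout, $T^a\le N\le T^{a'}$ for some fixed $a,a'>0$, and
$$\delta=N^{-1/d},\qquad \Lambda=T^2\delta^2. \tag{1}$$
The letter $c$ denotes positive constants independent of $T$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. The representative of $y\in\mathbb R^d$ modulo $\mathbb Z^d$ in $[-\frac12,\frac12)^d$ is $\langle y\rangle$.

A sequence $x_{0:T}$ is identified with the polygon $x:[0,1]\to\mathbb R^d$ with vertices $x(t/T)=x_t$. A *time interval* $I$ has endpoints in $\{0,1/T,\dots,1\}$. Its length is $|I|$, the increment of $x$ over it is $\Delta_Ix$, and
$$K_I(x)=\frac12\int_I|\dot x|^2ds,\qquad K=K_{[0,1]}.$$
We call $K$ the energy. Note that $\sqrt K$ is a seminorm, and that the oscillation of $x$ on $I$ is at most $(2|I|K_I(x))^{1/2}$. The space of curves of finite energy is $H^1$.

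We use the *subsequence principle*: to prove convergence in probability, we may pass to a subsequence along which countably many given limits in probability hold almost surely, and then argue deterministically.

## 3 Problem statement

The cost is
$$C_T(x)=F_0(x_0)+\sum_{t=1}^T\Big[\frac T2\Big|x_t-x_{t-1}-\frac1Tb\big(\tfrac{t-1}T,x_{t-1}\big)\Big|^2+\frac1TV\big(\tfrac tT,x_t\big)\Big]+F_1(x_T). \tag{2}$$
We make the following assumptions throughout.

- The drift $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ is bounded and has bounded continuous first derivatives.
- The functions $V$, $F_0$ and $F_1$ are continuous and non-negative, and $F_0(x)\ge|x|/c-c$.

The cost discretizes the action
$$J(\gamma)=F_0(\gamma(0))+\int_0^1\Big[\frac12|\dot\gamma-b(s,\gamma)|^2+V(s,\gamma)\Big]ds+F_1(\gamma(1)),\qquad\gamma\in H^1. \tag{3}$$
Expanding the squares gives $C_T=K-S_T+\Phi_T$ and $J=K-S+\Phi$, where
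$$S_T(x)=\sum_{t=1}^Tb\big(\tfrac{t-1}T,x_{t-1}\big)\cdot(x_t-x_{t-1}),\qquad S(\gamma)=\int_0^1b(s,\gamma)\cdot\dot\gamma\,ds,$$
and $\Phi_T,\Phi\ge0$ collect the remaining terms. By the Cauchy–Schwarz inequality,
$$|S_T|\le c\sqrt K,\qquad C_T(x)\ge F_0(x_0)+K(x)/2-c. \tag{4}$$
Hence paths of bounded cost are precompact in the uniform norm, and paths of cost $O(T^2)$ eventually satisfy $\|x\|_\infty\le T^3$. If $x\to\gamma$ uniformly, then
$$\Phi_T(x)\to\Phi(\gamma),\qquad\liminf K(x)\ge K(\gamma),\qquad S_T(x)\to S(\gamma)\ \text{ if }K(x)=O(1). \tag{5}$$
The last two statements follow from weak compactness of the derivatives in $L_2$.

By the same arguments, the set $\mathsf X$ of minimizers of $J$ is non-empty and compact, and the exact minimizers of $C_T$ approach it.

**Definition 1.** A random path $\hat x$ is *consistent* if its uniform distance to $\mathsf X$ tends to zero in probability.

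**Example 1.** *Two toy problems.* Let $b=0$, $V=0$ and $F_0(x)=|x|^2/2$.

(a) If $F_1(x)=|x-y|^2/2$ with $y\ne0$, the unique minimizer is $\gamma(s)=(1+s)y/3$.

(b) If $F_1=0$, the unique minimizer is $\gamma\equiv0$.

**Example 2.** *Neumaier 3 problem.* With $T-1$ variables, the benchmark of [17] equals $\frac12\sum_t(z_t-z_{t-1})^2-2\sum_tz_t$ plus a constant, where $z_0=z_T=0$. Substituting $z=T^2x$ and dividing by $T^3$ gives the sum in (2), with $b=0$ and $V=-2x$. This motivates our scaling, although we use endpoint penalties and $V\ge0$ in place of pinned endpoints and box constraints.

## 4 State-space model

Fix a scale parameter $\tau>0$. Let $X_0$ have density $q_0\propto e^{-F_0/\tau}$, and let
$$X_t=X_{t-1}+\frac1Tb\big(\tfrac{t-1}T,X_{t-1}\big)+\sqrt{\tau/T}\,\xi_t, \tag{6}$$
with independent standard Gaussian vectors $\xi_t$. Denote the transition density by $p_t(y,x)$. The likelihood at time $t\ge1$ is $g_t=\exp\{-V(t/T,\cdot)/(\tau T)\}$, with an extra factor $e^{-F_1/\tau}$ at time $T$. The posterior density is then proportional to $e^{-C_T/\tau}$, so the model is matched to the cost in the sense of [17].

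The chain (6) approximates the *prior diffusion* $dX=b\,ds+\sqrt\tau\,dW$. The *filtering density* $q(s,\cdot)$ is the density of $X(s)$ after weighting by $\exp\{-\tau^{-1}\int_0^sV(r,X(r))dr\}$ and normalizing. In Example 1 it is the centred Gaussian density with covariance $\tau(1+s)$ times the identity.

## 5 Algorithms

### 5.1 Discretization of the state space

We use the sequential importance resampling (SIR) algorithm [9] as in [17].

- *Initialization.* Draw a set $\Omega_0$ of $N$ independent points from $q_0$. Propagate each one by (6) to obtain $\Omega_1$.
- *Recursive step.* For $t\ge2$, draw $N$ parents independently from $\Omega_{t-1}$, with probabilities proportional to $g_{t-1}$. Propagate them by (6) to obtain $\Omega_t$.

Given $\Omega_1,\dots,\Omega_{t-1}$, the points of $\Omega_t$ are i.i.d. with a density $q_t^N$. Here $q_1^N$ is the density of $X_1$, and
$$q_{t+1}^N(x)=\frac{\sum_{y\in\Omega_t}g_t(y)p_{t+1}(y,x)}{\sum_{y\in\Omega_t}g_t(y)}.$$

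### 5.2 Search algorithms

**Algorithm A** ([8]; Algorithm 2 in [17]). Return a minimizer $\hat x$ of $C_T$ over $\Omega_0\times\dots\times\Omega_T$. The Viterbi recursion finds it in $O(N^2T)$ operations.

**Algorithm B.** Run the same filter. Draw independent uniform vectors $\theta_0,\dots,\theta_T$ in $[0,1)^d$, and put $\delta'=\delta^{1/2}T^{-1/4}$. Round each point of $\Omega_t$ to the nearest point of $\delta'(\theta_t+\mathbb Z^d)$, and minimize $C_T$ over the rounded grid.

The rounding affects only the search, and the filter continues from the original particles. Random shifts of lattices are a classical device in numerical integration [5].

### 5.3 Convergence analysis

The first lemma gives the least energy of a path through homogeneous Poisson points. Let $\omega_d$ be the volume of the unit ball.

**Lemma 1.** *There is a constant $\kappa$, depending only on $d$, with*
$$\frac d{4\pi e}\le\kappa\le\frac12\Gamma(1+2/d)\,\omega_d^{-2/d}$$
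*and the following property. Fix $h,\alpha>0$, and let $\Pi_1,\dots,\Pi_T$ be independent Poisson processes on $\mathbb R^d$ of intensity $hN$. Let $L_I(y,z)$ be the least value of $K_I(x)$ among polygons from $y$ to $z$ over $I$ whose intermediate vertices satisfy $x_t\in\Pi_t$. Then, w.h.p., for all time intervals $I$ and all $|y|,|z|\le T^3$,*
$$\Big|L_I(y,z)-\frac{|z-y|^2}{2|I|}-\kappa h^{-2/d}\Lambda|I|\Big|\le\Lambda T^{\alpha-1/2}|I|^{1/2}. \tag{7}$$

The proof is in Appendix A. The two bounds on $\kappa$ are asymptotically equivalent as $d\to\infty$. The next lemma is proved in Appendix B.

**Lemma 2.** *The density $q$ is continuous and positive, and $q(s,x)\le ce^{-|x|/c}$. If*
$$N\ge T^{\max(1,d/2)+\eta}\quad\text{for some }\eta>0, \tag{8}$$
*then $\max_{1\le t\le T}\|q_t^N-q(t/T,\cdot)\|_\infty\to0$ in probability.*

Under (8), for every fixed ball and every $\alpha>0$, it follows that w.h.p.
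$$\text{each point of the ball lies within }T^\alpha\delta\text{ of each }\Omega_t. \tag{9}$$
Indeed, we may assume that $\alpha$ is small, and cover the ball by polynomially many cubes of diameter $T^\alpha\delta$. As long as the sampling density is bounded below on them, each is missed with conditional probability at most $\exp(-T^{\alpha d}/c)$. The same argument applies to Poisson grids of intensity $N$.

**Theorem 1.** *Assume (8), suppose that $\Lambda\to\lambda\in[0,\infty]$, and let $\hat x$ be the output of Algorithm A. The following limits hold in probability.*

*(i) If $\lambda<\infty$, put*
$$J_\lambda(\gamma)=J(\gamma)+\kappa\lambda\int_0^1q(s,\gamma(s))^{-2/d}ds.$$
*Then $C_T(\hat x)\to\min J_\lambda$, and the uniform distance from $\hat x$ to the minimizers of $J_\lambda$ tends to zero.*

*(ii) If $\lambda=\infty$, put $\bar q(s)=\max_xq(s,x)$. Then*
$$\frac{C_T(\hat x)}\Lambda\to\kappa\int_0^1\bar q^{-2/d}ds,\qquad\int_0^1\big[\bar q(s)-q(s,\hat x(s))\big]ds\to0.$$

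For $d=1$, condition (8) forces $\lambda=0$. For $d\ge2$, every value of $\lambda$ is possible.

**Proof.** *Step 1: coupling.* We realize the interacting particles inside independent Poisson processes, as in [20]. Let $\Xi_1,\dots,\Xi_T$ be independent unit Poisson processes on $\mathbb R^d\times(0,\infty)$.

Having built $\Omega_1,\dots,\Omega_{t-1}$, order the points $(x,u)$ of $\Xi_t$ by the ratio $u/q_t^N(x)$. The ratios form a unit Poisson process, and the positions are i.i.d. with density $q_t^N$. We may therefore take
$$\Omega_t=\{x:(x,u)\in\Xi_t,\ u\le\sigma_tq_t^N(x)\},$$
where $\sigma_t$ is the $N$-th ratio. It is a sum of $N$ independent standard exponential variables, so $\max_t|\sigma_t/N-1|\to0$ in probability. Finally, draw $\Omega_0$ from its conditional law.

For fixed $h$, the sets $\Pi_t^h=\{x:(x,u)\in\Xi_t,\ u\le hN\}$ are independent Poisson processes. Choose $\alpha>0$ so small that $\ell=\lceil T^{3\alpha}\rceil$ satisfies $\ell/T\to0$ and $\ell\delta\to0$. By the subsequence principle and Lemma 2, we may assume that the following hold eventually: estimate (7) for every rational $h$, property (9) for every ball, and, for all $h,\epsilon>0$ and uniformly in $t\ge1$,
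$$\Omega_t\cap\{q(t/T,\cdot)\le h-\epsilon\}\subset\Pi_t^h,\qquad\Pi_t^h\cap\{q(t/T,\cdot)\ge h+\epsilon\}\subset\Omega_t. \tag{10}$$

Divide $[0,1]$ into blocks of between $\ell$ and $2\ell$ steps. On a block $I$, the right side of (7) is $o(\Lambda|I|)$. Let $\tilde x$ be the linear interpolation of a curve $x$ between the block endpoints. Then $K_I(x)=K_I(\tilde x)+K_I(x-\tilde x)$.

*Step 2: lower bound.* Let $x$ be grid paths with $K(x)=O(\Lambda)$ and $\|x\|_\infty\le T^3$. Fix a rational $\epsilon>0$. We claim that
$$K(x)\ge K(\tilde x)+\kappa\Lambda\int_0^1\big(q(s,x(s))+3\epsilon\big)^{-2/d}ds-o(\Lambda). \tag{11}$$

Call a block *bad* if $|I|K_I(x)>\ell\delta$. The bad blocks have total length at most $(2\ell/T)^2K(x)/(\ell\delta)=O(\ell\delta)$, which tends to zero.

On the other blocks the oscillation of $x$ is uniformly $o(1)$. So is that of $q(s,x(s))$, because $q$ is uniformly continuous. On such a block, choose $h\in\epsilon\mathbb N$ exceeding the initial value of $q(s,x(s))$ by between $\epsilon$ and $2\epsilon$. Only finitely many values of $h$ occur.

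By (10), the intermediate vertices lie in $\Pi_t^h$. Thus (7) gives $K_I(x-\tilde x)\ge(\kappa h^{-2/d}-o(1))\Lambda|I|$. Also $h\le q(s,x(s))+3\epsilon$ throughout the block. Summing over these blocks proves (11).

*Step 3: upper bound.* Fix $\gamma\in H^1$ and a rational $\epsilon>0$ with $3\epsilon<\min_sq(s,\gamma(s))$. We construct grid paths $x\to\gamma$ with
$$K(x)\le K(\gamma)+\kappa\Lambda\int_0^1\big(q(s,\gamma(s))-3\epsilon\big)^{-2/d}ds+o(1+\Lambda). \tag{12}$$

On each block, choose $h\in\epsilon\mathbb N$ below the initial value of $q(s,\gamma(s))$ by between $\epsilon$ and $2\epsilon$. Join the values of $\gamma$ at the two ends by a path of least energy through the sets $\Pi_t^h$. By (7) and $K(\tilde\gamma)\le K(\gamma)$, the concatenated path satisfies (12).

On each block $K_I(x-\tilde\gamma)=O(\Lambda|I|)$, so $\|x-\tilde\gamma\|_\infty=O(\ell\delta)$. Hence $x\to\gamma$ uniformly, and (10) shows that the intermediate vertices belong to the particle grid.

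It remains to move the block endpoints to their nearest particles. By (9), this perturbation tends to zero uniformly and has energy $O(T\cdot(T/\ell)\cdot T^{2\alpha}\delta^2)=o(\Lambda)$. Since $\sqrt K$ is a seminorm, (12) is preserved.

*Step 4: conclusion.* Let $\lambda<\infty$. By (12) and (5), letting $\epsilon\to0$, we have $\limsup C_T(\hat x)\le\inf J_\lambda$. The outputs therefore have bounded energy and are precompact.

Suppose that $\hat x\to\gamma$ along a subsequence. Their block interpolations have the same limit. Then (11) and (5), with $\epsilon\to0$, give $\liminf C_T(\hat x)\ge J_\lambda(\gamma)$. When $\lambda=0$, (5) alone suffices. This proves (i).

Let $\lambda=\infty$. The infimum of $\int q(s,\gamma(s))^{-2/d}ds$ over $H^1$ equals $\int\bar q^{-2/d}ds$. To see this, let $\gamma$ rest at a maximizer of $q(i/m,\cdot)$ for most of $[i/m,(i+1)/m]$, and let $m\to\infty$. All these maximizers lie in one ball. Now (12) and (4) show that both $C_T(\hat x)$ and $K(\hat x)$ are at most $\kappa\Lambda\int\bar q^{-2/d}ds+o(\Lambda)$.

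The matching lower bound follows from (11), (4) and $q\le\bar q$. Finally, for $\epsilon\le1$ the slope of $u\mapsto(u+3\epsilon)^{-2/d}$ on $[0,\sup q]$ is at most $-1/c$, with $c$ independent of $\epsilon$. So (11) gives
$$\limsup\int_0^1[\bar q-q(s,\hat x)]ds\le c\int_0^1\big[\bar q^{-2/d}-(\bar q+3\epsilon)^{-2/d}\big]ds.$$
Letting $\epsilon\to0$ proves (ii). □

**Corollary 1.** *Let $d\ge2$ and assume (8). Suppose that $\nabla_xV$ and $\nabla_xq$ exist and are continuous, and that no $\gamma\in\mathsf X$ satisfies $\nabla_xq(s,\gamma(s))=0$ for all $s$. Then Algorithm A is consistent if and only if $N/T^d\to\infty$.*

**Proof.** Sufficiency is the case $\lambda=0$. Suppose that the output is consistent along a subsequence with $\lambda>0$. By Theorem 1 and compactness, some $\gamma\in\mathsf X$ either minimizes $J_\lambda$ or maximizes $q(s,\cdot)$ at every $s$. In the first case, subtracting the first variations of $J$ and $J_\lambda$ gives $\nabla_xq=0$ along $\gamma$. In the second case this is immediate. Both contradict the hypothesis. □

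**Remark 1.** The corollary applies to Example 1(a), for every $\tau$. There, when $\lambda=\infty$, the output tends to zero in measure whatever the value of $y$. More generally, if $b=0$ and the costs are convex quadratics, the output follows the mean of the *filter*, whereas the minimizer is the mean of the *smoother*.

**Remark 2.** Condition (8) enters only through Lemma 2. If the grids are drawn independently from the exact densities $q(t/T,\cdot)$, Theorem 1 holds for all $d\ge1$ and all polynomial $N$. Exact sampling from the filter would therefore not remove the bias.

With fewer particles than time steps, resampling makes the population collapse. This effect is familiar in genetics [13] and in filtering [4]. It has the following consequence for the search.

**Proposition 1.** *Suppose that $V$ is bounded and $N\le T^{1-\eta}$ for some $\eta>0$. For every $s_0\in(0,1)$, the output of Algorithm A restricted to $[s_0,1]$ converges in law, in the uniform norm, to the prior diffusion. In particular, it is not consistent.*

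**Proof.** Each parent is drawn with probabilities $(1+O(1/T))/N$, so each draw has relative entropy $O(T^{-2})$ with respect to a uniform draw. There are at most $NT$ draws. By the chain rule and Pinsker's inequality, we may assume that all parents are chosen uniformly, independently of the positions.

Let $k=\lceil T^{1-\eta/2}\rceil$. Except with probability $TN^2(1-1/N)^k\to0$, for every $t>k$ all points of $\Omega_t$ share an ancestor at time $t-k$. By a Gaussian tail bound, w.h.p. all particles lie within $c(k\log T/T)^{1/2}\to0$ of their ancestors $k$ steps earlier.

After step $k$, every grid path is therefore uniformly close to the ancestral line of the first particle of $\Omega_T$. That line has the law (6), which converges to the prior diffusion. The diffusion almost surely has infinite energy on $[s_0,1]$, so the output is not consistent. □

### 5.4 Grids of constant density

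We now consider two grids on $\mathbb R^d$ with $N$ points per unit volume, independent across times: the *shifted lattices* $\delta(\theta_t+\mathbb Z^d)$, and *Poisson grids* of intensity $N$. A minimizer $\hat x$ over either grid exists by (4). When it is consistent, only the $O(N)$ points in a fixed ball are needed at each time.

The energy of $\hat x$ may now diverge. The next lemma, which is deterministic, shows when the divergence is harmless.

**Lemma 3.** *Consider a sequence of locally finite grids, and numbers $\beta_I=O(T^2)$ that are additive in the time interval $I$. Put $R_I(x)=K_I(x)-\beta_I$ and $R=R_{[0,1]}$. Let $\epsilon=T^{-\alpha}$ for some $\alpha>0$, and assume the following.*

*(i) Every grid path with $\|x\|_\infty\le T^3$ satisfies, for all $I$,*
$$R_I(x)\ge\tfrac12\big(|I|^{-1/2}|\Delta_Ix|-\epsilon\big)_+^2-\epsilon.$$

*(ii) For some $\gamma\in\mathsf X$, there are grid paths $x\to\gamma$ uniformly with $\limsup R(x)\le K(\gamma)$.*

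*Then all grid minimizers $\hat x$ approach $\mathsf X$, and $C_T(\hat x)-\beta_{[0,1]}\to\min J$.*

**Proof.** Let $x$ be as in (i). Every $R_I$ is at least $-\epsilon$, so additivity gives $R_I\le R+2\epsilon$. Hence
$$|\Delta_Ix|^2\le|I|\,(4R_I(x)+6\epsilon)\le c|I|\,(1+R(x)). \tag{13}$$

We control the drift term by dyadic refinement, as in Young integration [21]. For $0\le j\le\lceil\log_2T\rceil$, let $\mathcal P_j$ be the partition with points $\lfloor iT2^{-j}\rfloor/T$. These partitions are nested, and $\mathcal P_j$ has at most $2^j$ intervals, each of length at most $3\cdot2^{-j}$. The first inequality in (13) gives
$$\sum_{I\in\mathcal P_j}|\Delta_Ix|^2\le12\cdot2^{-j}R(x)+18\epsilon.$$

Let $S^j(x)=\sum_{I\in\mathcal P_j}b(s_I,x(s_I))\cdot\Delta_Ix$, where $s_I$ is the left endpoint of $I$. At the last level, $S^j=S_T$. Splitting an interval into $I'$ and $I''$ changes the sum by at most $c(|I'|+|\Delta_{I'}x|)|\Delta_{I''}x|$. Summing over intervals and over the levels above $k$ yields
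$$|S_T(x)-S^k(x)|\le c2^{-k}(1+R(x))+c\epsilon\log T. \tag{14}$$
By (13), $|S^k(x)|\le c2^{k/2}(1+R(x))^{1/2}$. Taking a large fixed $k$ gives $|S_T(x)|\le R(x)/2+c$, and therefore
$$C_T(x)-\beta_{[0,1]}\ge F_0(x_0)+R(x)/2-c. \tag{15}$$

Suppose now that $R(x)=O(1)$ and $x\to\gamma'$ uniformly. Summing (i) over $\mathcal P_k$, and letting $T\to\infty$ and then $k\to\infty$, gives $\liminf R(x)\ge K(\gamma')$. In particular $\gamma'\in H^1$. The same order of limits in (14) gives $S_T(x)\to S(\gamma')$.

Applied to the paths in (ii), this shows that $\limsup(C_T(\hat x)-\beta_{[0,1]})\le\min J$. Thus $C_T(\hat x)=O(T^2)$, and (i) applies to $\hat x$. By (15) and (13), the minimizers have bounded $R$ and are precompact. Along any subsequence converging to some $\gamma'$, we have $\liminf(C_T(\hat x)-\beta_{[0,1]})\ge J(\gamma')$. Both conclusions follow. □

**Theorem 2.** *Let $d\ge1$ and $\eta>0$.*

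*(a) On shifted lattices, $\hat x$ is consistent if $N\ge T^{d/2+\eta}$. For Example 1(b), it is not consistent if $N=O(T^{d/2})$.*

*(b) On Poisson grids, $\hat x$ is consistent if $N\ge T^{3d/4+\eta}$. For Example 1(b), it is not consistent if $N=o(T^{3d/(d+4)})$.*

**Proof.** For consistency, we check the hypotheses of Lemma 3 and use the subsequence principle.

*(a)* The vectors $U_t=\langle\theta_t-\theta_{t-1}\rangle$ are independent and uniform on $[-\frac12,\frac12)^d$. The $t$-th step of a grid path lies in $\delta(U_t+\mathbb Z^d)$. Put
$$f_t(p)=\tfrac12|\langle U_t-p\rangle|^2,\qquad\beta_I=T\delta^2\sum_{t\in I}f_t(0),\qquad D_I=\sup_p\Big|\sum_{t\in I}\langle U_t-p\rangle\Big|,$$
where the sums run over the $n=T|I|$ steps of $I$. Then $R_I\ge0$, and the function $\sum_{t\in I}f_t$ is $D_I$-Lipschitz.

Each coordinate of $\langle U_t-p\rangle$ is a centred function, of total variation at most $2$, of one uniform variable. For an empirical distribution function $H_n$ of a law $H$, the Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\Pr(\sqrt n\|H_n-H\|_\infty>u)\le2e^{-2u^2}$. Take $\alpha=\eta/(2d)$. Integration by parts and a union bound show that, w.h.p., $D_I\le\frac12T^\alpha\sqrt n$ for all $I$. Hence $\delta D_I\le\frac12\epsilon|I|^{1/2}$.

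Centre the steps of $x$ on $I$ at their mean $\delta p$, where $p=\Delta_Ix/(n\delta)$. This gives
$$R_I(x)\ge\frac{|\Delta_Ix|^2}{2|I|}+T\delta^2\sum_{t\in I}[f_t(p)-f_t(0)]\ge\frac{|\Delta_Ix|^2}{2|I|}-\frac{\epsilon|\Delta_Ix|}{2|I|^{1/2}}.$$
Together with $R_I\ge0$, this implies hypothesis (i).

For hypothesis (ii), fix $\gamma\in\mathsf X$ and let $\delta p_t$ be its increment over step $t$. Start at the grid point nearest to $\gamma(0)$, and take the steps $\delta(p_t+\zeta_t)$, where $\zeta_t=\langle U_t-p_t\rangle$. The $\zeta_t$ are independent, bounded and centred. Since $T\delta^2\to0$, Kolmogorov's inequality gives $x\to\gamma$ uniformly in probability. Moreover,
$$R(x)=\frac{T\delta^2}2\sum_t|p_t|^2+T\delta^2\sum_t\big[p_t\cdot\zeta_t+f_t(p_t)-f_t(0)\big].$$
The first term is at most $K(\gamma)$. The summands in the second are independent, centred and bounded by $c|p_t|$. Its variance is therefore at most $cT\delta^2K(\gamma)\to0$. This proves (ii).

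In Example 1(b), the minimizer always takes the shortest step. Thus $\hat x(1)-\hat x(0)=\delta\sum_tU_t$, which does not tend to zero if $T\delta^2$ is bounded below.

*(b)* Take $\alpha=\eta/d$ and $\beta_I=\kappa\Lambda|I|$. Then $\Lambda\le T^{1/2-2\alpha}$, so the right side of (7) is at most $\epsilon$. This gives hypothesis (i).

For hypothesis (ii), fix $k$ and join the values of $\gamma$ at the points of $\mathcal P_k$ by paths of least energy. By (7), the result has $R\le K(\gamma)+2^k\epsilon$. Move the partition vertices to their nearest grid points. By (9), this perturbation has energy $O(T^{1+2\alpha}\delta^2)=O(T^{-1/2})$. Its product with $1+\Lambda$ tends to zero, so $R$ changes by $o(1)$. By (13), the resulting grid path is within $c2^{-k/2}+o(1)$ of $\gamma$. Letting $k\to\infty$ slowly proves (ii).

For the negative statement, let $B$ and $B'$ be unit balls centred at the origin and at distance $3$ from it. Let $L$ and $L'$ be the least energies of grid paths that stay in $B$ and in $B'$. They are independent and identically distributed. W.h.p. both are finite and, by Lemma 1, at least $\kappa\Lambda/2$.

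The assumption on $N$ says that $\Lambda/\sqrt{NT}\to\infty$. We can therefore choose $\varepsilon$ with $\varepsilon\Lambda\to\infty$ and $\varepsilon^2NT\to0$. Contract the points in $B'$ toward its centre by the factor $1-\varepsilon$, and fill the vacated shell with independent Poisson points of intensity $N(1-\varepsilon)^{-d}$. The new grids in $B'$ are Poisson with that intensity, and their least energy satisfies $L''\le(1-\varepsilon)L'$.

The relative entropy between the new and old laws is $O(\varepsilon^2NT)\to0$. Consequently,
$$\Pr(L'<L-8)\ge\Pr(L''<L-8)-o(1)\ge\Pr(L'\le L)-o(1)\ge\tfrac12-o(1).$$
Since $F_0\le8$ on $B'$, the minimizer does not stay in $B$ when $L'<L-8$. □

We can now show that rounding repairs the particle method.

**Theorem 3.** *Under (8), Algorithm B is consistent, and*
$$C_T(\hat x)-\frac{T\delta'^2}2\sum_{t=1}^T|\langle\theta_t-\theta_{t-1}\rangle|^2\to\min J\quad\text{in probability}.$$

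**Proof.** By (8), both $\delta'\sqrt T$ and $\delta/\delta'$ are at most $T^{-\eta/(2d)}$. The first bound allows us to apply Theorem 2(a) to the full lattices of spacing $\delta'$. W.h.p., their minimizers lie in a fixed ball.

By the second bound and (9), w.h.p. every lattice point in that ball, at every time, has a particle at distance less than $\delta'/2$. It therefore belongs to the rounded grid. The rounded grid is a subset of the lattice grid, so the two have the same minimizers. The conclusions of Lemma 3 now apply. □

**Remark 3.** The raw cost of the output of Algorithm B may diverge. Its linear interpolation on $\mathcal P_k$, however, has a cost tending to $\min J$ as $T\to\infty$ and then $k\to\infty$. This follows from consistency, (5), and the fact that interpolation does not increase energy.

For $d\le2$, the exponent in (8) cannot be lowered by any search that stays within $o(1)$ of the SIR particles, because the proof of Proposition 1 applies to every such path.

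**Remark 4.** We have not determined the limit of Algorithm A for $N$ between $T^{1-o(1)}$ and $T^{\max(1,d/2)+o(1)}$, nor the exact exponent for Poisson grids. The data enter through fixed continuous functions, so white-noise observations are not covered. Finally, the lower bounds concern searches on grids redrawn at each of the $T$ steps. They are not complexity bounds for the problem (3), which can also be approximated with fewer time steps and interpolation.

## 6 Summary

Define the *critical exponent* of a grid as the infimum of those $r$ for which every polynomial $N\ge T^r$ gives consistency, for all costs of Section 3. We have shown that it equals $d$ for the SIR grid and $d/2$ for shifted lattices, and that it lies in $[3d/(d+4),3d/4]$ for Poisson grids. In dimension one, the three values are distinct.

For these costs, the uneven particle density acts on the search as an additional potential $\kappa\Lambda q^{-2/d}$. Rounding to shifted lattices removes this potential and still lets the filter choose the region to be searched. For $d\ge2$, it locates a minimizer with $O(T^{d+1+\eta})$ Viterbi operations for any $\eta>0$. At the threshold of the original method, the same recursion takes order $T^{2d+1}$ operations.

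## A Proof of Lemma 1

Rescale space to unit intensity. For $v=(z-y)/n$, define
$$G_n(y,z)=\min\Big\{\frac12\sum_{r=1}^n|y_r-y_{r-1}-v|^2:\ y_0=y,\ y_n=z,\ y_r\in\Pi_r\text{ for }0<r<n\Big\}.$$
For an interval of $n$ steps, $L_I(y,z)-|z-y|^2/(2|I|)$ is $T(hN)^{-2/d}$ times a copy of this function at the rescaled endpoints.

Translating $\Pi_r$ by $-y-rv$ shows that $G_n(y,z)$ has the law of $G_n:=G_n(0,0)$. Put $e_n=\mathbb EG_n$. The distance $\rho$ from a fixed point to $\Pi_r$ satisfies $\Pr(\rho>u)=e^{-\omega_du^d}$. Choosing the points nearest to the origin gives $\|G_n\|_p\le c_pn$.

*Fluctuations.* Let $G_n^{(r)}$ be the minimum with the constraint on $y_r$ removed. It is independent of $\Pi_r$. In a minimizer, $y_r$ is the midpoint of its neighbours, and moving it by $w$ raises the sum by exactly $|w|^2$. Hence
$$0\le G_n-G_n^{(r)}\le\rho_r^2, \tag{16}$$
where $\rho_r$ has the law of $\rho$.

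Reveal $\Pi_1,\Pi_2,\dots$ in order. The $r$-th martingale difference of $G_n$ equals that of $G_n-G_n^{(r)}$, so its $L_p$ norm is at most $c_p$. The inequalities of Burkholder [2] and Minkowski give $\|G_n-e_n\|_p\le c_p\sqrt n$ for $p\ge2$.

Subtracting the mean step is an orthogonal projection, so $\sqrt{2G_n(y,z)}$ is $1$-Lipschitz in each endpoint. Comparing with the nearest integer endpoints gives, for $M\ge1$,
$$\Big\|\sup_{|y|,|z|\le M}|G_n(y,z)-e_n|\Big\|_p\le c_pM^{2d/p}\sqrt n. \tag{17}$$

*The mean.* Concatenating two minimizers at the origin and using (16) gives $e_{m+n}\le e_m+e_n+\mathbb E\rho^2$. By subadditivity, $\kappa=\lim e_n/n$ exists, and $e_n\ge\kappa n-\mathbb E\rho^2$.

Conversely, let $y$ be the middle vertex of a minimizer for $G_{2n}$. Then $G_{2n}=G_n(0,y)+G_n'(y,0)+|y|^2/n$, where $G_n'$ refers to the second half. If $|y|>n^2$, this exceeds $2e_n$ for large $n$. Otherwise both terms are controlled by the supremum in (17), with $M=n^2$.

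Taking $p$ large gives $e_{2n}\ge2e_n-cn^{1/2+\alpha/2}$, where we may assume $\alpha<1$. Apply this at $n,2n,4n,\dots$, divide by the lengths and sum. With the previous bound, we obtain
$$|e_n-\kappa n|\le cn^{1/2+\alpha/2}.$$
Now use (17) with $M=T^3(hN)^{1/d}$, which is polynomial in $T$. Markov's inequality with large $p$, and a union bound over the at most $T^2$ time intervals, prove (7).

*Bounds on $\kappa$.* Sum over all choices of $y_1,\dots,y_{n-1}$ and discard the last step. This gives $\mathbb Ee^{-uG_n}\le(2\pi/u)^{d(n-1)/2}$ for $u>0$. Jensen's inequality with $u=2\pi e$ yields $\kappa\ge d/(4\pi e)$.

The path that always jumps to the nearest point has i.i.d. step lengths distributed as $\rho$. W.h.p. it ends within $n^2$ of the origin, and its energy is at least $G_n(0,y_n)$. By (17) and the law of large numbers, $\kappa\le\frac12\mathbb E\rho^2=\frac12\Gamma(1+2/d)\omega_d^{-2/d}$. □

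## B Proof of Lemma 2

Put $g_0=1$. Let $u_t$ be the density of the measure $\mathbb E[\prod_{r<t}g_r(X_r);X_t\in dx]$.

*The deterministic limit.* For large $T$, the map $\phi_r(y)=y+b(r/T,y)/T$ is a diffeomorphism. Successive changes of variables give
$$u_t(x)=\mathbb E\Big[q_0(Y_0)\prod_{r<t}\frac{g_r(Y_r)}{\det D\phi_r(Y_r)}\Big],$$
where $Y_t=x$ and $\phi_r(Y_r)=Y_{r+1}-\sqrt\tau\,(W_{(r+1)/T}-W_{r/T})$.

The product is bounded by a constant, and $|Y_0-x|\le c(1+\|W\|_\infty)$. Hence $u_t(x)\le ce^{-|x|/c}$. Suppose that $t/T\to s$ and that the terminal points tend to $x$. By Gronwall's inequality, for each Brownian path the chain $Y$ converges uniformly to the solution of
$$Y(r)=x-\int_r^sb(v,Y(v))dv-\sqrt\tau\,(W_s-W_r).$$
Bounded convergence and the tail bound show that $u_t-u(t/T,\cdot)\to0$, uniformly and in $L_1$, uniformly in $t$. Here
$$u(s,x)=\mathbb E\Big[q_0(Y(0))\exp\Big\{-\int_0^s(V/\tau+\operatorname{div}b)(r,Y(r))dr\Big\}\Big]$$
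is continuous and positive. Since (6) converges in law to the prior diffusion, $q(s,\cdot)=u(s,\cdot)/\int u(s,x)dx$. This proves the first assertion.

*The particle error.* Let $\mu_r$ be the empirical measure of $\Omega_r$. Put $Z_t=\prod_{r<t}\int g_rd\mu_r\le1$ and $u_t^N=Z_tq_t^N$. Let $Q_{r,t}(y,\cdot)$ be the density of $\mathbb E[\prod_{i=r}^{t-1}g_i(X_i);X_t\in dx\mid X_r=y]$. The usual telescoping identity [6] reads
$$u_t^N(x)-u_t(x)=\sum_{r=1}^{t-1}Z_r\int Q_{r,t}(y,x)\,\big[\mu_r(dy)-q_r^N(y)dy\big]. \tag{18}$$

For bounded drift, the $k$-step transition density of (6) is at most $c(T/k)^{d/2}e^{-T|x-y|^2/(ck)}$, uniformly in $1\le k\le T$ [14, Theorem 2.1]. Since $g_i\le1$, this also bounds $Q_{r,r+k}$. Put
$$\varepsilon=N^{-1}\sum_{k=1}^T(T/k)^{d/2}=O(T^{-\eta}\log T).$$

Reveal the particles one at a time. Then (18) is a sum of martingale differences, each bounded by $c\varepsilon$. Their conditional variances sum to at most
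$$N^{-1}\sum_{r<t}\int u_r^N(y)\,Q_{r,t}(y,x)^2dy.$$
For $p\ge2$, let $m_p=\sup_{t,x}\|u_t^N(x)\|_p$, which is finite for each $T$. By Minkowski's inequality, the last display has $L_{p/2}$ norm at most $cm_p\varepsilon$.

The $L_p$ norm of a martingale is at most $c_p$ times the sum of the $L_p$ norms of its conditional square function and its largest increment [2, Theorem 21.1]. Therefore
$$\|u_t^N(x)-u_t(x)\|_p\le c_p\big(\sqrt{m_p\varepsilon}+\varepsilon\big).$$
As $u_t\le c$, this first gives $m_p\le c_p$, and then $\|u_t^N(x)-u_t(x)\|_p\le c_p\sqrt\varepsilon$.

Both functions are Gaussian mixtures with Lipschitz constant at most $cT^{(d+1)/2}$. Markov's inequality with large $p$, on a net of polynomial size, gives uniform convergence in probability over all $t$ and $|x|\le3T$. W.h.p. the initial particles lie within $T$ of the origin and all propagation steps are shorter than $1$. On that event, both functions are uniformly $o(1)$ for $|x|>3T$.

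Finally, integrate (18) over $x$. This writes $Z_t-\int u_t$ as a sum of at most $NT$ martingale differences bounded by $1/N$. By Azuma's inequality and $N\ge T^{1+\eta}$, it tends to zero in probability, uniformly in $t$. The integrals $\int u_t$ are bounded away from zero, so dividing by $Z_t$ completes the proof. □
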